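# The Price of an Unknown Channel in Bandits with Noisy Contexts: A Black-Box Regret Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a contextual bandit with noisy contexts, how much worse off is an agent that does not know the noise channel than one that does? We answer this question for $d$-dimensional Gaussian channels and arbitrary reward models. If the true context is revealed after each action and rewards lie in $[0,1]$, an unknown bias with a Gaussian prior adds at most $I(\gamma^*;\mathcal H_T)\sim\frac d2\log T$ to the optimal Bayesian regret. This is the mutual information between the bias and the observed contexts, and the leading constant is sharp. Earlier bounds on this cost were of order at least $\sqrt T$. If the true context is never revealed, an unknown bias instead *multiplies* the optimal regret, by $\Theta(\log T)$ in the worst case. If the noise covariance is also unknown, an additive term of order $T^{1/4}$ appears and cannot be removed. All upper bounds are black-box reductions and need no margin condition.

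## I. Introduction

A contextual bandit (CB) agent often acts on a sensor reading, while its reward depends on the quantity being sensed. If the sensor is not calibrated, the agent must learn both the rewards and the channel that corrupts the contexts. This paper determines the cost of the second task.

*Related Works:* Kirschner and Krause (2019) study bandits that see only a distribution over contexts, with and without later access to the true context. Kim et al. (2023) compete with a Bayesian oracle under Gaussian feature noise. The closest work is Jose and Moothedath (2024), whose model we use. They combine Thompson sampling (TS) with a de-noising step for an unknown bias $\gamma^*$. With delayed true contexts, they bound the channel estimation error by a term of order $\sqrt{T\,I(\gamma^*;\mathcal H_T)}$, up to dimension and logarithmic factors. The corresponding term of Wang et al. (2023) for post-serving contexts is also $\tilde O(\sqrt T)$ at best.

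Park and Faradonbeh (2024) obtain polylogarithmic regret, but for linear rewards under a margin condition. In statistical learning, too, estimation errors are usually made second order through margin or orthogonality conditions (Audibert and Tsybakov, 2007; Foster and Syrgkanis, 2023). To our knowledge, the *optimal* regrets with and without knowledge of the channel have not been compared.

**Table I.** Cost of an unknown channel. Here $\mathcal R^\circ$ is the regret with a known channel.

| Reference | True contexts | Unknown | Rewards | Guarantee |
|---|---|---|---|---|
| Jose and Moothedath (2024) | delayed | bias | linear | error term $\tilde O(\sqrt T)$ |
| Wang et al. (2023) | delayed | conditional mean | linear | error term $\tilde O(\sqrt T)$ at best |
| **Sec. III** | unobserved | bias | arbitrary | $\Theta(\log T)\,\mathcal R^\circ+O(\log T)$ |
| **Sec. IV** | delayed | bias | arbitrary | $\mathcal R^\circ+I(\gamma^*;\mathcal H_T)$, sharp |
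| **Sec. V** | either | bias, covariance | arbitrary | $O(\log^3T)\,\mathcal R^\circ+\Theta(T^{1/4})$ |

*Motivation and Problem Setting:* In the experiments of Jose and Moothedath (2024), the de-noising algorithms perform about as well as a TS baseline that is told $\gamma^*$. Their regret bounds do not explain this, because the channel term is as large as the bandit term. We ask whether an uncalibrated agent can always keep up with a calibrated one, whatever the reward model and whatever algorithm the calibrated agent runs.

*Challenges and Novelty:* After $t$ rounds the bias is known only to accuracy $t^{-1/2}$, and these errors sum to $\sqrt T$. They also corrupt the data from which the rewards are learned. Our starting point is that Gaussian noise with a small, centered, random shift *contains* the unshifted noise as a mixture component of weight close to one. A delayed true context lets the agent select that component after the fact, so it can simulate the calibrated problem exactly and discard few rounds. Without true contexts this selection is unavailable, and we prove that no comparable additive bound holds.

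Rejection sampling has been used before to replay bandit algorithms on logged data (Li et al., 2011) and to reduce one statistical model to another (Brennan et al., 2018). Here it runs online against a channel that is still being learned.

## II. Problem Setting

There are $K<\infty$ actions. In round $t$, a true context $c_t\in\mathbb R^d$ is drawn independently from a known distribution $P(c)$. The agent observes
$$\hat c_t=c_t+\gamma^*+n_t,\qquad n_t\sim\mathcal N(0,\Sigma_n),$$
with independent noise. It chooses $a_t$ and receives a reward $r_t$ whose law depends on $(\theta^*,a_t,c_t)$ and whose mean is $f(\theta^*,a_t,c_t)$. The unknown parameters $\theta^*$ and $\gamma^*$ have independent known priors. With *delayed true contexts*, the agent sees $c_t$ at the end of round $t$. With *unobserved true contexts*, it never does.

A *reward model* consists of the action set, the reward law and the prior of $\theta^*$. We assume only that $\mathbb E\max_a|f(\theta^*,a,c)|<\infty$, and set
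$$b(\theta)=\mathbb E_{P(c)}\big[\max_af(\theta,a,c)-\min_af(\theta,a,c)\big],\qquad b=\mathbb E\,b(\theta^*).$$
Rewards in $[0,1]$ give $b\le1$. The linear model $f=\phi(a,c)^\top\theta^*$ with $\|\phi\|\le1$ and $\theta^*\sim\mathcal N(0,\lambda\mathbb I_m)$ has $b\le2\sqrt{\lambda\min\{m,2\log K\}}$.

Until Sec. V, the matrix $\Sigma_n\succ0$ is known, and we change coordinates so that $\Sigma_n=\mathbb I$. In the *Gaussian setting*, $P(c)=\mathcal N(\mu_c,\Sigma_c)$ and $\gamma^*\sim\mathcal N(0,\Sigma_\gamma)$, with $\Sigma_c,\Sigma_\gamma\succ0$. We then write $s=\|\Sigma_c\|_{\rm op}$ for the signal-to-noise ratio and $\kappa=1+s$. Throughout, $T\ge3$ and $\nu$ is the $\mathcal N(0,\mathbb I)$ density.

### A. Bayesian Cumulative Regret

Let $y_t=\hat c_t-\gamma^*$. The oracle that knows both parameters earns $v(\theta^*)$ per round on average, where $v(\theta)=\mathbb E\max_a\mathbb E[f(\theta,a,c_t)\mid y_t]$. The regret of a policy $\pi$ is
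$$\mathcal R^T(\pi|\theta,\gamma)=\sum_{t=1}^T\mathbb E\big[v(\theta)-f(\theta,a_t,c_t)\mid\theta^*=\theta,\gamma^*=\gamma\big],$$
and the Bayesian regret $\mathcal R^T(\pi)$ is its average over the priors.

A *calibrated policy* $\pi^\circ$ observes $y_t$ in place of $\hat c_t$. It represents an agent that knows $\gamma^*$ but must still learn $\theta^*$. Within each feedback setting, we compare
$$\mathcal R_T^*=\inf_\pi\mathcal R^T(\pi)\qquad\text{and}\qquad\mathcal R_T^\circ=\inf_{\pi^\circ}\mathcal R^T(\pi^\circ).$$

A *rule* $u$ is a randomized map from $\mathbb R^d$ to actions. For fixed $\theta$, its one-round regret under a calibration error $\delta$ is
$$\rho(u,\delta)=v(\theta)-\mathbb E f(\theta,u(y_t+\delta),c_t)\in[0,b(\theta)].$$
A calibrated policy selects its $n$th rule $u_n$ from its history $h_{n-1}$. Writing $\mathbb E^\circ$ for expectation in the calibrated problem, we have
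$$\mathcal R^T(\pi^\circ|\theta)=\sum_{n=1}^T\mathbb E^\circ\rho(u_n,0).\tag{1}$$

## III. Calibration for CB with Unobserved True Contexts

This section concerns the Gaussian setting. Algorithm 1 takes any calibrated policy and slows it down, so that the bias estimate stays ahead of it.

> **Algorithm 1** ($\pi_{\rm slow}$). Set $L=1+\lceil8\kappa\sqrt d\log T\rceil$. Start with an empty stored history. In round $t$:
> 1. Let $\hat\gamma_t$ be the mean of $\hat c_\tau-\mu_c$ over the rounds $\tau<t$ not divisible by $L$, with $\hat\gamma_1=0$.
> 2. Play the action of $\pi^\circ$ given the stored history and $\tilde y_t=\hat c_t-\hat\gamma_t$.
> 3. If $L$ divides $t$, store $(\tilde y_t,a_t,r_t)$.

### A. Regret Analysis

Calibration errors affect both the current decision and the stored history. The next two lemmas treat these effects in turn. Proofs are in the appendix.

**Lemma III.1.** *For every rule $u$ and every $\delta$, we have $\rho(u,\delta)\le2\rho(u,0)+b(\theta)\|\delta\|^2$.*

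**Lemma III.2.** *Let $Q=\mathcal N(\mu,\mathbb I+\Delta)$ and $Q^\circ=\mathcal N(0,\mathbb I)$ in any dimension, and let $p=\log T$. If $p\|\Delta\|_{\rm op}\le\frac12$ and $p(\|\Delta\|_F^2+\|\mu\|^2)\le\frac1{16}$, then $\mathbb E_QX\le3(\mathbb E_{Q^\circ}X+1/T)$ for every $X$ with values in $[0,1]$.*

Lemma III.2 is an instance of the standard Rényi change of measure (see Mironov, 2017). Together, the two lemmas yield the following bound.

**Theorem III.1.** *For every reward model, every calibrated policy $\pi^\circ$ and all $\theta,\gamma$,*
$$\mathcal R^T(\pi_{\rm slow}|\theta,\gamma)\le6L\,\mathcal R^{\lceil T/L\rceil}(\pi^\circ|\theta)+b(\theta)\big(7+2d\kappa(1+\log T)\big).$$

Thus $\mathcal R_T^*\le O(\log T)(\mathcal R_T^\circ+b)$ for fixed $d$ and $\kappa$. Every polynomial regret exponent survives the loss of calibration, and so does polylogarithmic regret.

### B. Lower Bounds

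**Theorem III.2.** *Fix any Gaussian setting. For all sufficiently large $T$:*

*(i) There is a reward model with rewards in $[0,1]$ for which*
$$\mathcal R_T^\circ\le T^{1/5}\log T\qquad\text{and}\qquad\mathcal R_T^*\ge10^{-5}s\,T^{1/5}(\log T)^2.$$

*(ii) There is a linear reward model with two actions and $b\le1$ for which $\mathcal R_T^*-\mathcal R_T^\circ\ge\sqrt T/C$, where $C$ does not depend on $T$.*

By (i), any bound $\mathcal R_T^*\le A\mathcal R_T^\circ+B$ with $B\le T^{1/5}$ that holds for all $[0,1]$-valued reward models needs $A=\Omega(s\log T)$. For fixed $d$ and $s\ge1$, the factor in Theorem III.1 therefore has the right order in both $T$ and $s$. By (ii), the additive cost can be $\sqrt T$ even in a very simple model.

## IV. Calibration for CB with Delayed True Contexts

Now $P(c)$ is arbitrary, and $\gamma^*$ may have any prior with a finite second moment. Let $\mathcal H_t=(c_\tau,\hat c_\tau)_{\tau\le t}$, and define
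$$\hat\gamma_t=\mathbb E[\gamma^*|\mathcal H_{t-1}],\qquad\nu_t(e)=\mathbb E[\nu(e-\gamma^*+\hat\gamma_t)\mid\mathcal H_{t-1}],\qquad\alpha_t=\inf_e\frac{\nu_t(e)}{\nu(e)}.$$
Here $\nu_t$ is the predictive density of the noise that remains after subtracting $\hat\gamma_t$.

> **Algorithm 2** ($\pi_{\rm delay}$). Start with an empty stored history. In round $t$:
> 1. Play the action of $\pi^\circ$ given the stored history and $\tilde y_t=\hat c_t-\hat\gamma_t$.
> 2. Observe $r_t$ and $c_t$, and set $e_t=\tilde y_t-c_t$.
> 3. With probability $\alpha_t\nu(e_t)/\nu_t(e_t)$, store $(\tilde y_t,a_t,r_t,c_t)$.

For a Gaussian prior, $\nu_t=\mathcal N(0,\mathbb I+V_t)$ with $V_t=(\Sigma_\gamma^{-1}+(t-1)\mathbb I)^{-1}$, and $\alpha_t=\det(\mathbb I+V_t)^{-1/2}$. Step 3 then has a closed form.

### A. Information-Theoretic Regret Bounds

Let $D_T=\sum_{t\le T}\mathbb E[1-\alpha_t]$ be the expected number of rounds that are not stored.

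**Lemma IV.1.** *For every $\theta$, we have $\mathbb E\,\mathcal R^T(\pi_{\rm delay}|\theta,\gamma^*)\le\mathcal R^T(\pi^\circ|\theta)+b(\theta)D_T$.*

**Lemma IV.2.** *For a Gaussian prior, $D_T\le I(\gamma^*;\mathcal H_T)=\frac12\log\det(\mathbb I+T\Sigma_\gamma)$. For a general prior, $D_T\le1+I(\gamma^*;\mathcal H_T)$.*

Averaging over $\theta^*$ gives the first part of our main theorem.

**Theorem IV.1.** *Consider any reward model and any calibrated policy $\pi^\circ$.*

*(i) If $\gamma^*$ has a Gaussian prior, then*
$$\mathcal R^T(\pi_{\rm delay})\le\mathcal R^T(\pi^\circ)+b\,I(\gamma^*;\mathcal H_T).$$
*For a general prior, the same bound holds with $1+I$ in place of $I$.*

*(ii) A prior-free version of Algorithm 2 has regret at most $\mathcal R^T(\pi^\circ|\theta)+b(\theta)(1+\frac d2\log T)$ for all $\theta,\gamma$.*

For example, let $\pi^\circ$ be TS with a known channel in the linear model of Sec. II. Algorithm 2 exceeds its regret by at most $\sqrt{\lambda\min\{m,2\log K\}}\,\log\det(\mathbb I+T\Sigma_\gamma)$, for every prior variance $\lambda$. The next theorem shows that no reduction improves the leading constant in general.

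**Theorem IV.2.** *Fix any Gaussian setting. As $T\to\infty$,*
$$\sup\,(\mathcal R_T^*-\mathcal R_T^\circ)=(1+o(1))\,I(\gamma^*;\mathcal H_T)=(1+o(1))\,\tfrac d2\log T,$$
*where the supremum is over reward models with rewards in $[0,1]$.*

In the worst case, each nat learned about the channel costs one round of reward. The same quantity is the redundancy of universal coding (Clarke and Barron, 1990), although no logarithmic loss appears in our problem.

## V. Calibration with Unknown Noise Covariance

Now let $\hat c_t-c_t\sim\mathcal N(\mu,\Sigma)$, where all of $\gamma^*=(\mu,\Sigma)$ is unknown and $\Sigma$ lies in $\mathcal S=\{\sigma_-^2\mathbb I\preceq\Sigma\preceq\sigma_+^2\mathbb I\}$, with $0<\sigma_-<1<\sigma_+$. Let $P(c)$ be Gaussian and $f\in[0,1]$.

Write $\rho_\gamma(u)$ for the one-round regret of a rule $u$, applied to $\hat c_t$ under channel $\gamma$, against that channel's oracle. Let $\|\gamma-\gamma'\|=\|\mu-\mu'\|+\|\Sigma-\Sigma'\|_F$. Constants $C$ depend only on $d,\Sigma_c,\sigma_\pm$.

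**Lemma V.1.** *For every rule $u$, we have $\rho_\gamma(u)\le2\rho_{\gamma'}(u)+CK^2\|\gamma-\gamma'\|^{3/2}$.*

The exponent $2$ of Lemma III.1 has dropped to $3/2$, and $\sum_{t\le T}t^{-3/4}$ has order $T^{1/4}$.

**Theorem V.1.** *In either feedback setting:*

*(i) Suppose that a measurable family of policies $\pi_\gamma^\circ$ is given, each with Bayesian regret at most $\mathcal R^\circ$ under its own channel $\gamma$. Then a single policy has Bayesian regret at most $C(\log T)^3\mathcal R^\circ+CK^2T^{1/4}$ under every channel.*

*(ii) For $d=1$ and $P(c)=\mathcal N(0,1)$, there is a fixed two-action model with $\mathcal R^\circ=0$ in which, for large $T$, every policy has regret at least $T^{1/4}/C$ under some channel.*

## VI. Final Remarks

Delayed true contexts change the kind of price paid for an unknown bias: it is additive with them and multiplicative without them. The hard models of Theorems III.2 and IV.2 depend on $T$, and the one in Theorem III.2(i) has exponentially many actions. We do not know whether a constant factor suffices in Theorem III.1 when $K$ is fixed. The factors $(\log T)^3$ and $K^2$ in Theorem V.1 have not been optimized.

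## Appendix A. Preliminaries

If $\delta$ is a random vector with mean zero, Jensen's inequality gives, for every $e$,
$$\mathbb E\,\nu(e-\delta)=\nu(e)\,\mathbb E\exp\big(e^\top\delta-\|\delta\|^2/2\big)\ge\nu(e)\exp\big(-\mathbb E\|\delta\|^2/2\big).\tag{2}$$

We also need an integrated form of the van der Corput sublevel set estimate (see Carbery et al., 1999).

**Lemma A.1.** *Let $k\in\{1,2\}$ and $\eta>0$. If $g:\mathbb R\to\mathbb R$ is smooth and $g^{(k)}$ vanishes at infinity, then*
$$\int\big(\eta|g^{(k)}|-|g|\big)_+\le6\eta^{1+1/k}\int|g^{(k+1)}|.$$

*Proof.* The left side equals $\eta\int_0^\infty{\rm Leb}\{|g^{(k)}|>\lambda,\ |g|<\eta\lambda\}\,d\lambda$. Consider one component of $\{|g^{(k)}|>\lambda\}$.

If $k=1$, the set $\{|g|<\eta\lambda\}$ meets it in length at most $2\eta$. If $k=2$, then $g'$ is monotone on it, and the part where $|g'|\le\lambda\sqrt\eta$ has length at most $2\sqrt\eta$. At most two intervals remain, and each meets $\{|g|<\eta\lambda\}$ in length at most $2\sqrt\eta$. In both cases the component contributes at most $6\eta^{1/k}$.

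Each component is bounded, and $|g^{(k)}|=\lambda$ at its left endpoint. By Banach's indicatrix formula, the number of components, integrated over $\lambda$, is at most $\int|g^{(k+1)}|$. ∎

## Appendix B. CB with Delayed True Contexts

### A. Proof of Lemma IV.1

Condition on $\theta^*=\theta$ and on everything the agent has seen or drawn before round $t$. The conditional laws of actions, rewards and coin flips do not involve $\gamma^*$. Its posterior is therefore $P(\gamma^*|\mathcal H_{t-1})$, and $(c_t,e_t)$ has law $P\otimes\nu_t$.

Restricted to the event that the round is stored, this law is $\alpha_tP\otimes\nu$. So the round is stored with probability $\alpha_t$, and given this it is distributed exactly as the next round of $\pi^\circ$ in the calibrated problem. Given that it is not stored, $c_t$ still has law $P$, so the expected regret is at most $v(\theta)-\mathbb E\min_af(\theta,a,c)\le b(\theta)$.

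Let $N$ be the number of rounds stored by time $T$, and let $h_n$ be the first $n$ of them. The total regret is at most
$$\sum_{n=1}^T\mathbb E\big[\rho(u_n,0)\mathbf 1\{N\ge n\}\big]+b(\theta)D_T.\tag{3}$$
Let $P^\circ(\cdot|h_{n-1})$ be the calibrated transition law of the history. Summing over the time at which the $n$th round is stored gives
$$\Pr(h_n\in B,\ N\ge n)=\mathbb E\big[P^\circ(B|h_{n-1})\mathbf 1\{N\ge n\}\big]\le\mathbb E\big[P^\circ(B|h_{n-1})\mathbf 1\{N\ge n-1\}\big].$$
By induction, $\Pr(h_n\in B,\ N\ge n)\le P^\circ(h_n\in B)$. Since $\rho(u_n,0)$ is a nonnegative function of $h_{n-1}$, the $n$th term of (3) is at most $\mathbb E^\circ\rho(u_n,0)$. Now apply (1). ∎

### B. Proofs of Lemma IV.2 and Theorem IV.1(ii)

For a Gaussian prior,
$$1-\alpha_t\le-\log\alpha_t=\frac12\log\frac{\det(\Sigma_\gamma^{-1}+t\mathbb I)}{\det(\Sigma_\gamma^{-1}+(t-1)\mathbb I)}.$$
The sum telescopes to $\frac12\log\det(\mathbb I+T\Sigma_\gamma)=I(\gamma^*;\mathcal H_T)$.

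For a general prior, let $Y_x=\sqrt x\,\gamma^*+Z$ with independent $Z\sim\mathcal N(0,\mathbb I)$. Put $i(x)=I(\gamma^*;Y_x)$ and ${\rm mmse}(x)=\mathbb E\|\gamma^*-\mathbb E[\gamma^*|Y_x]\|^2$. Guo et al. (2005) prove that $i'(x)=\frac12{\rm mmse}(x)$ whenever $\mathbb E\|\gamma^*\|^2<\infty$.

By sufficiency, $\mathcal H_t$ is equivalent to $Y_t$ as an observation of $\gamma^*$. Since ${\rm mmse}$ is nonincreasing, (2) gives, for $t\ge2$,
$$\mathbb E[1-\alpha_t]\le\tfrac12{\rm mmse}(t-1)\le i(t-1)-i(t-2).$$
Summing over $t$, and bounding the first round by $1$, proves Lemma IV.2.

For the prior-free version, play a fixed action in round 1 and do not store it. For $t\ge2$, let $\hat\gamma_t$ be the mean of $\hat c_\tau-c_\tau$ over $\tau<t$. For every $\gamma$, the residuals $e_t=n_t-\frac1{t-1}\sum_{\tau<t}n_\tau$ are uncorrelated jointly Gaussian vectors (Helmert's transformation). They are thus independent, with laws $\nu_t=\mathcal N(0,\frac t{t-1}\mathbb I)$.

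Use these densities in Algorithm 2, so that $\alpha_t=(1-1/t)^{d/2}$. The proof of Lemma IV.1 applies if we condition on the past true contexts, residuals, actions, rewards and coins. Finally, $D_T\le1+\sum_{t=2}^T\frac d2\log\frac t{t-1}=1+\frac d2\log T$. ∎

### C. Proof of Theorem IV.2

Theorem IV.1 gives the upper bound. For the lower bound, we build a model in which the best action is revealed by guessing a true context.

*The model.* Rotate coordinates so that $\Sigma_\gamma$ is diagonal. Then $V_t={\rm diag}(v_{t,i})$ with $tv_{t,i}\to1$. Fix $M>0$ and $\eta>0$ with $\eta^2\mathbb I\prec\Sigma_c$. Let $p_c$ and $g_\eta$ be the densities of $P(c)$ and $\mathcal N(0,\eta^2\mathbb I)$. Put $\beta=(\log T)^2/T$ and $J=T^4$.

Let $\theta^*$ be uniform on $\{1,\dots,J\}$. An action is a pair $(x,j)$, with $x$ in a finite grid in $[-M,M]^d$ and $j\in\{1,\dots,J\}$. If $j=\theta^*$, the reward is $1$. Otherwise it is $\theta^*/(J+1)$ with probability $\beta g_\eta(c_t-x)/p_c(c_t)$, an event we call a *hit*, and is $0$ if there is no hit. The density ratio is bounded, so this is a probability for large $T$. The oracle earns $1$ per round, and any positive reward reveals $\theta^*$.

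If the residual noise is $\mathcal N(0,\mathbb I+V)$ with $V={\rm diag}(v_i)$, a guessing rule $x(\cdot)$ has hit probability
$$\beta\int\mathcal N\big(y-x(y);0,(1+\eta^2)\mathbb I+V\big)\,dy\le\beta G(V),$$
where
$$G(V)=\prod_{i=1}^d\Big(1+\frac{2M}{\sqrt{2\pi(1+\eta^2+v_i)}}\Big).$$
Equality holds when $x(y)$ is the projection of $y$ onto the cube. Let $q=\beta G(0)$. Choose the grid so fine that some calibrated rule has hit probability at least $q-T^{-3}$. Using this rule until $\theta^*$ is revealed gives $\mathcal R_T^\circ\le1/q+o(1)$.

*An uncalibrated agent.* While all rewards are zero, $\theta^*$ is uniform on the untried indices, and the posterior of $\gamma^*$ is Gaussian with covariance $V_t$. The conditional probability of a positive reward in round $t$ is thus at most
$$q_t=q(1-\zeta_t)+\frac1{J-T},\qquad\zeta_t=1-\frac{G(V_t)}{G(0)}\ge0.$$
Differentiating $G$ at $0$ gives $t\zeta_t\to d'/2$, where
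$$d'=\frac d{1+\eta^2}\cdot\frac{2M}{2M+\sqrt{2\pi(1+\eta^2)}}.$$
Let $S_t=\prod_{\tau\le t}(1-q_\tau)$. The first $t$ rewards are all zero with probability at least $S_t$, so $\mathcal R_T^*\ge\sum_{t=1}^TS_t\ge\sum_{t=1}^TS_{t-1}-1$. The identity $1-S_T=\sum_{t=1}^Tq_tS_{t-1}$ gives
$$\sum_{t=1}^TS_{t-1}\ge\frac{1-S_T-T/(J-T)}q+\sum_{t=1}^T\zeta_tS_{t-1}.$$
Since $G\ge1$, we have $S_T\le e^{-(\log T)^2}$, and the first term is $1/q-o(1)$. Also $S_t=1-o(1)$ uniformly for $t\le T/(\log T)^3$, so the second term is at least $(d'/2-o(1))\log T$.

Hence $\mathcal R_T^*-\mathcal R_T^\circ\ge(d'/2-o(1))\log T$. Taking $\eta$ small and $M$ large brings $d'$ arbitrarily close to $d$. ∎

## Appendix C. CB with Unobserved True Contexts

### A. Proof of Lemma III.1

Let $w(c,e)=\mathbb E f(\theta,u(c+e),c)-\min_af(\theta,a,c)\ge0$, with the expectation over the randomization of $u$. Put $W(\delta)=\iint w(c,e)\nu(e-\delta)\,de\,P(dc)$. Then $\rho(u,\delta)+W(\delta)$ does not depend on $\delta$, and $W(0)\le b(\theta)$.

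Applying (2) to a shift that is uniform on $\{\delta,-\delta\}$ gives $W(\delta)+W(-\delta)\ge2W(0)-b(\theta)\|\delta\|^2$. Therefore
$$\rho(u,\delta)+\rho(u,-\delta)\le2\rho(u,0)+b(\theta)\|\delta\|^2.$$
The claim follows because $\rho(u,-\delta)\ge0$. ∎

### B. Proof of Lemma III.2

Diagonalize $\Delta$, with eigenvalues $\lambda_i$. Let $\Lambda=dQ/dQ^\circ$ and $q=p+1$. A Gaussian integral gives
$$\log\mathbb E_{Q^\circ}\Lambda^q=\sum_i\Big[-\frac p2\log(1+\lambda_i)-\frac12\log(1-p\lambda_i)+\frac{pq\mu_i^2}{2(1-p\lambda_i)}\Big].$$
Since $-\log(1+x)\le-x+x^2$ for $|x|\le\frac12$, this is at most $pq(\|\Delta\|_F^2+\|\mu\|^2)\le q/16$. Put $z=\mathbb E_{Q^\circ}X+1/T$. Hölder's inequality yields
$$\mathbb E_QX\le e^{1/16}z^{1-1/q}\le e^{1/16}T^{1/q}z\le3z.\qquad∎$$

### C. Proof of Theorem III.1

Fix $\theta,\gamma$ and let $\delta_t=\gamma-\hat\gamma_t$. For $t\ge2$, this is a mean of at least $(t-1)/2$ independent $\mathcal N(0,\Sigma_c+\mathbb I)$ vectors, so $\mathbb E\|\delta_t\|^2\le2d\kappa/(t-1)$. Given the past, round $t$ has regret $\rho(u_n,\delta_t)$, where $n=\lceil t/L\rceil$.

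The $j$th stored round has noise $e_j=n_{jL}+\delta_{jL}$. The vector $(e_j)_{j\le T/L}$ is independent of the true contexts of the stored rounds. Its law is $\mathcal N(0,\mathbb I+\Delta)$, where
$$\Delta=\frac{H\otimes(\Sigma_c+\mathbb I)}{L-1},\qquad H_{ij}=\frac1{\max\{i,j\}}.$$
Since $\sum_jH_{ij}j^{-1/2}\le4i^{-1/2}$, Schur's test gives $\|H\|_{\rm op}\le4$. Also $\|H\|_F^2\le\sum_{k\le T}2/k\le4\log T$. The choice of $L$ therefore ensures both conditions of Lemma III.2.

The stored history is generated from $(e_j)$ exactly as a calibrated history is generated from standard Gaussian noise. Apply Lemma III.2 to the conditional expectation of $\rho(u_n,0)$ given $(e_j)$, rescaled to $[0,1]$. This gives $\mathbb E\rho(u_n,0)\le3\mathbb E^\circ\rho(u_n,0)+3b(\theta)/T$. By Lemma III.1, the regret in round $t\ge2$ is at most
$$6\,\mathbb E^\circ\rho(u_n,0)+\frac{6b(\theta)}T+\frac{2d\kappa\,b(\theta)}{t-1}.$$
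Round 1 costs at most $b(\theta)$, and each $n$ occurs at most $L$ times. Summing and using (1) completes the proof. ∎

### D. Proof of Theorem III.2

Translate and rotate so that $\mu_c=0$ and $\Sigma_c$ is diagonal with first entry $s$. Our rewards depend only on the first coordinate of the context. Revealing the other coordinates of $\gamma^*$ can only help the agent. We may thus assume that $d=1$ and that $\gamma^*$ is Gaussian with some variance $\sigma_\gamma^2>0$.

Put $\sigma_0^2=s/\kappa$. Given the $y_j$, the contexts $c_j$ are independent $\mathcal N(\sigma_0^2y_j,\sigma_0^2)$. Given only $\hat c_1,\dots,\hat c_t$, they are jointly Gaussian with covariance $\sigma_0^2\mathbb I+\sigma_0^4w_t\mathbf 1\mathbf 1^\top$, where $w_t=(\sigma_\gamma^{-2}+t/\kappa)^{-1}$. For $t\ge\kappa/\sigma_\gamma^2$, a sum of $n$ distinct contexts then has conditional variance at least
$$n\sigma_0^2\Big(1+\frac{sn}{2t}\Big).\tag{4}$$

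*Part (i): the model.* The agent will be asked to predict a sum of past true contexts. Put $n_0=\lceil T^{0.9}\rceil$ and $\varepsilon=T^{-0.7}$. Let $\Psi(z)=\Pr(|Z|>z)$ for a standard normal $Z$, and define $z_n$ by $\Psi(z_n)=n_0/n$ for $n>n_0$.

Split $[-T,T]$ into $M=2T^4$ cells of length $T^{-3}$, and assign outside points to the nearest cell. Let $\theta^*$ be a uniformly random injection from the cells to the labels $\{1,\dots,J\}$, where $J=T(M+1)$.

An action is a pair $(A,k)$, where $A$ is a set of $n$ labels with $n_0<n\le T$ and $k$ is an integer in $[-T^2,T^2]$. It is *correct* if every label in $A$ belongs to a cell and the midpoints of these cells sum to within $z_n\sigma_0\sqrt n$ of $k$. The reward is
$$r_t=\tfrac12\big(B_t+\ell_t/(J+1)\big),$$
where $\ell_t$ is the label of the cell of $c_t$. The bit $B_t$ has mean $\frac12$ if $a_t$ is correct and $\frac12-\varepsilon$ otherwise. The reward reveals exactly $(B_t,\ell_t)$.

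For large $T$ the oracle is always correct, so the regret is $\frac\varepsilon2\sum_t\Pr(a_t\text{ is incorrect})$. Call a run *regular* if $c_1,\dots,c_T$ lie in $[-T,T]$ and in distinct cells. This has probability $1-O(1/T)$.

*Part (i): a calibrated agent.* In round $t=n+1$ with $n>n_0$, submit all past labels and the admissible integer nearest to $\sigma_0^2\sum_{j\le n}y_j$. On a regular run, rounding and the use of midpoints increase the prediction error by at most $1$. The error probability is therefore at most $n_0/n+O(n_0^{-1/2})$. Summing over $t$ gives $\mathcal R_T^\circ\le T^{1/5}\log T$ for large $T$.

*Part (i): an uncalibrated agent.* First replace the bits $B_t$ by independent fair coins. By Pinsker's inequality, this changes any probability by $O(\varepsilon\sqrt T)=O(T^{-0.2})$. Next, on irregular runs, show the agent an independent uniform sequence of distinct labels in place of $(\ell_t)$. This changes probabilities by $O(1/T)$. The labels shown are now independent of $\gamma^*$ and of all true and noisy contexts.

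Fix $t\ge n_0T^{0.04}$, and condition on the agent's observations and its action $(A,k)$. If $A$ contains an unseen label, the probability that the run is regular and this label belongs to a cell is at most $M/(J-T)=1/T$. Otherwise $A$ names $n<t$ past rounds, and the sum of their contexts is Gaussian with variance at least (4). An interval has the largest Gaussian mass when it is centered at the mean. Hence, with $x=sn/(2t)$,
$$\Pr(a_t\text{ is incorrect})\ge\min_{n_0<n<t}\Psi\Big(\frac{z_n}{\sqrt{1+x}}\Big)-O(T^{-0.2}).$$
The function $\Psi(z)e^{z^2/2}$ is decreasing on $[0,\infty)$, so
$$\Psi\Big(\frac{z_n}{\sqrt{1+x}}\Big)\ge\frac{n_0}n\exp\Big(\frac{z_n^2x}{2(1+x)}\Big).\tag{5}$$
For large $T$, the condition $n>n_0T^{0.02}$ implies $z_n^2\ge0.02\log T$. There are three cases.

- If $n\le n_0T^{0.02}$, then (5) is at least $T^{0.02}n_0/t$.
- If $n>n_0T^{0.02}$ and $x>1$, then (5) is at least $T^{0.005}n_0/t$.
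- If $n>n_0T^{0.02}$ and $x\le1$, then (5) is at least $\frac{n_0}n\cdot\frac{z_n^2x}4\ge\frac{sn_0\log T}{400t}$.

For large $T$ the last bound is the smallest. It dominates the $O(T^{-0.2})$ error because $n_0/t\ge T^{-0.1}$. The sum of $1/t$ over $n_0T^{0.04}\le t\le T$ is $(0.06+o(1))\log T$. Thus
$$\mathcal R_T^*\ge\frac{0.06-o(1)}{800}\,s\,\varepsilon n_0(\log T)^2,$$
which proves (i).

*Part (ii).* Let $\theta^*$ be uniform on $\{\pm1\}$ and let the actions be $\pm1$. For a constant $\eta\in(0,\frac12]$, let
$$r_t=c_t+\theta^*(1+\eta a_t)/\sqrt T+\xi_t,\qquad\xi_t\sim\mathcal N(0,1).$$
The mean reward is linear in the features $(c,1,a)$, and the regret is $\frac{2\eta}{\sqrt T}\sum_t\Pr(a_t\ne\theta^*)$. By Pinsker's inequality, setting $\eta=0$ in the law of the observations changes each probability by at most $\eta/2$.

With $\eta=0$, the rewards do not depend on the actions. Given the observed contexts and $\theta^*$, the first $n=t-1$ rewards are Gaussian with an exchangeable covariance, so their sum is sufficient for $\theta^*$. If the sum has conditional variance $nV$, the least error probability is $\frac12\Psi(\sqrt{n/(TV)})$.

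A calibrated agent has $V=1+\sigma_0^2$. An uncalibrated agent has a larger $V$ in every round, and by (4) it has $V\ge1+\sigma_0^2(1+s/4)$ for $t>T/2$ and large $T$. In those rounds the two error probabilities differ by at least a constant $\eta_0\in(0,1)$. Therefore
$$\mathcal R_T^*-\mathcal R_T^\circ\ge\frac{2\eta}{\sqrt T}\Big(\frac{\eta_0T}2-\eta T\Big).$$
Choosing $\eta=\eta_0/4$ proves (ii). ∎

## Appendix D. CB with Unknown Noise Covariance

### A. Proof of Lemma V.1

We may assume $\varepsilon=\|\gamma-\gamma'\|\le1$. Define
$$U^\gamma_{aa'}(x)=\int\big(f(\theta,a,c)-f(\theta,a',c)\big)\,\mathcal N(x-c;\mu,\Sigma)\,P(dc),$$
so that $\rho_\gamma(u)=\int\sum_{a'}u(a'|x)\max_aU^\gamma_{aa'}(x)\,dx$. For one pair of actions, write $\bar U=U^\gamma_{aa'}$ and $U=U^{\gamma'}_{aa'}$. Pointwise,
$$\bar U\le2U_++\big(|\bar U-U|-|U|\big)_+.$$
Since $U^{\gamma'}_{a'a'}=0$, the first term contributes $2\rho_{\gamma'}(u)$. It remains to show that the second term has integral at most $C\varepsilon^{3/2}$ for each pair.

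Expand the Gaussian density along the segment from $\gamma'$ to $\gamma$. By the heat equation,
$$\bar U-U=-(\mu-\mu')^\top\nabla U+\tfrac12{\rm Tr}\big((\Sigma-\Sigma')\nabla^2U\big)+E,\qquad\|E\|_{L^1}\le C\varepsilon^2.$$
Let $\xi_0$ be a unit vector along $\mu-\mu'$, and let $\xi_1,\dots,\xi_d$ be orthonormal eigenvectors of $\Sigma-\Sigma'$. Split $|U|$ into $d+1$ equal parts and put $\eta=(d+1)\varepsilon$. Then
$$\big(|\bar U-U|-|U|\big)_+\le|E|+\big(\eta|\partial_{\xi_0}U|-|U|\big)_++\sum_{i=1}^d\big(\eta|\partial^2_{\xi_i}U|-|U|\big)_+.$$
The function $U$ is a Gaussian density convolved with a signed measure of total variation at most $1$. Its derivatives vanish at infinity, and those of order at most three have $L^1$ norm at most $C$. Apply Lemma A.1 on the lines parallel to each $\xi_i$ and integrate over these lines. The resulting bound is $C(\varepsilon^2+\varepsilon^{3/2})$. ∎

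### B. Proof of Theorem V.1

*Part (i).* Let $C_0$ be a large constant and $L=\lceil C_0(\log T)^2\rceil$. Epoch $j$ consists of the rounds $2^j<t\le\min\{2^{j+1},T\}$. Play arbitrarily until $2^j\ge C_0(\log T)^3$, at a cost of at most $CT^{1/4}$.

At the start of each later epoch, compute the sample mean and covariance of the first $2^j$ noisy contexts. Subtract $\mu_c$ and $\Sigma_c$, and project the covariance onto $\mathcal S$. Call the result $\hat\gamma$, and put $\varepsilon_j=\|\hat\gamma-\gamma^*\|$. Standard Gaussian moment and tail bounds give $\mathbb E\varepsilon_j^2\le C2^{-j}$, and $\varepsilon_j^2\le C2^{-j}\log T$ with probability at least $1-1/T$.

Start a fresh copy of $\pi^\circ_{\hat\gamma}$. Play its current rule $u_n$ in every round of the epoch, but store only every $L$th round.

Condition on $\theta^*$ and $\hat\gamma$. After standardizing by $\hat\gamma$, the stacked noise of the stored rounds is $\mathcal N(\tilde\mu,\mathbb I+\Delta)$, where
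$$\|\Delta\|_{\rm op}\le C\varepsilon_j,\qquad\|\Delta\|_F^2+\|\tilde\mu\|^2\le C\varepsilon_j^22^j/L.$$
On the high-probability event, these satisfy the conditions of Lemma III.2 if $C_0$ is large enough. Apply Lemma V.1 with $\gamma'=\hat\gamma$, and then Lemma III.2 to $\rho_{\hat\gamma}(u_n)$, as in the proof of Theorem III.1. Since $\hat\gamma$ is independent of $\theta^*$, the Bayesian regret of the epoch is at most
$$6L\mathcal R^\circ+7\cdot2^j/T+CK^22^j\,\mathbb E\varepsilon_j^{3/2}\le6L\mathcal R^\circ+CK^22^{j/4}.$$
Summing over the $O(\log T)$ epochs proves (i).

*Part (ii).* Take the known deterministic rewards $f(1,c)=\frac12(1+\cos c)$ and $f(2,c)=\frac12(1+e^{-1/4})$. An agent that knows the channel has zero regret. Let $\mu=0$ and $\Sigma\in\{1-\varepsilon,1+\varepsilon\}$, with $\varepsilon=1/(4\sqrt T)$. Given $\hat c_t=x$, the advantage of action 1 is
$$\frac12\Big(e^{-\Sigma/(2+2\Sigma)}\cos\frac x{1+\Sigma}-e^{-1/4}\Big).$$
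For a sufficiently large constant $C$ and $|x|\le\sqrt\varepsilon/C$, this is at least $\varepsilon/C$ when $\Sigma=1-\varepsilon$ and at most $-\varepsilon/C$ when $\Sigma=1+\varepsilon$. Under both channels, $\hat c_t$ is independent of the past, and its density is bounded below on this interval.

The two laws of $\mathcal H_T$ have KL divergence at most $2T\varepsilon^2=\frac18$, so their total variation distance is at most $\frac14$. At each $x$ in the interval, the probabilities of choosing the wrong action under the two channels therefore sum to at least $\frac34$, even with delayed true contexts. The two regrets thus sum to $\Omega(T\varepsilon^{3/2})=\Omega(T^{1/4})$. ∎
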